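# PREDICTABLE DISTRACTOR COLLAPSE BY A SINGLE CONDITIONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A self-predictive world model can spend its entire state on a distractor that evolves deterministically. Anonymous (2026) makes this precise: every optimal whitened state is a function of the distractor alone, and a state within $\delta$ of optimal has linear-probe $R^2$ at most $\delta/(1-\rho_1^2)$ on the signal. The existing proof splits the past and future feature spaces into seven interaction sectors each and block-diagonalizes the past–future operator. We show that no such decomposition is needed. Once the distractor is held fixed and the noise is averaged out, every feature is a feature of the signal, and the definition of the signal's top correlation $\rho_1$ applies directly. This gives one inequality, from which all three parts of the theorem follow. The proof uses only Fubini's theorem, Cauchy–Schwarz and Pythagoras. It keeps the original constant, which we show is optimal, and it extends to observations in which signal and distractor share the same pixels.

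## 1 INTRODUCTION

Latent world models are trained to predict their own future embeddings, with a constraint that keeps the embedding from becoming constant. Such models are known to prefer static backgrounds to the objects an agent controls (Sobal et al., 2022). Anonymous (2026) proves that this preference is forced. When a deterministic distractor accompanies a noisy signal, all optimal whitened states are independent of the signal, and nearly optimal states are nearly uncorrelated with it. We call this result, Theorem 2 of that paper, the *collapse theorem*.

The original proof sorts features by which of the three observed processes they depend on. It shows that prediction preserves each resulting sector, bounds the sectors separately, and then locates the optimizers with a variational lemma for singular subspaces. The conclusion, however, distinguishes only two kinds of feature: functions of the distractor, and features orthogonal to them.

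Our proof makes only this distinction. A feature of the second kind has mean zero for each fixed value of the distractor. With that value fixed, the signal is the only link between past and future, so the feature's correlation with the future is at most $\rho_1$. The manipulations are standard in the study of maximal correlation (§5). Our contribution is to reduce the whole theorem to one use of them.

Specifically, we provide:

- **A short proof at full strength.** We prove all three parts of the collapse theorem from first principles (Lemma 1 and Theorem 1), without tensor products, spectral theory or any lemma of the original paper.
- **Sharpness and scope.** The same calculation shows that the probe bound has the best possible constant, and that observations need not split into separate channels.
- **The companion results.** We give direct proofs of the paper's other two theorems, on the flat spectrum and on distributional regularizers (Theorems 2 and 3).

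## 2 THE COLLAPSE THEOREM

Let $(o_t)_{t\in\mathbb Z}$ be a stationary process with history $h:=o_{\le0}$ and future $\tau:=o_{>0}$. A *past feature* is a square-integrable real function of $h$, and a *future feature* is one of $\tau$. We treat features as random variables, identified when almost surely equal, and write $\langle\phi,\psi\rangle=\mathbb E[\phi\psi]$ and $\|\phi\|^2=\mathbb E[\phi^2]$. On zero-mean features, the past–future operator and its adjoint are

$$T_0\psi=\mathbb E[\psi\mid h],\qquad T_0^*\phi=\mathbb E[\phi\mid\tau].$$

The Rayleigh quotient of $T_0T_0^*$ at $\phi$ is therefore the *predictability* $\|\mathbb E[\phi\mid\tau]\|^2/\|\phi\|^2$.

**Objectives.** A family of features is *whitened* if its members are zero-mean and orthonormal. For a whitened past family $\mathbf\Phi=(\phi_k)_{k\le K}$, called the *state*, and a whitened future family $\mathbf\Psi=(\psi_k)_{k\le K}$, define

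$$J(\mathbf\Phi,\mathbf\Psi):=\sum_{k=1}^K\langle\phi_k,\psi_k\rangle,\qquad J_2(\mathbf\Phi):=\sum_{k=1}^K\big\|\mathbb E[\phi_k\mid\tau]\big\|^2. \tag{1}$$

The linear-probe score of a zero-mean, unit-variance target $u$ is $R^2_{\rm lin}(u\mid\mathbf\Phi):=\sum_k\langle u,\phi_k\rangle^2$.

**Environment (E).** Following Anonymous (2026), observations $o_t=(o_t^P,o_t^S,o_t^U)$ have three components:

- **Predictable distractor.** $o_t^P=x(\theta_t)+\epsilon_t$, with $x$ measurable and $(\epsilon_t)$ i.i.d. The dynamics are $\theta_{t+1}=g(\theta_t)$, where $g$ is a bi-measurable bijection preserving the non-atomic law $\pi$ of $\theta:=\theta_0$. The variable $\theta$ is *recoverable*: it is a measurable function of $h$, and also of $\tau$.
- **Signal.** $(o_t^S)$ is stationary. The supremum $\rho_1$ of the correlations between a function of its past and a function of its future satisfies $\rho_1<1$.
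- **Unpredictable distractor.** $(o_t^U)$ is i.i.d.

The sources $\theta$, $(\epsilon_t)$, $(o_t^S)$ and $(o_t^U)$ are mutually independent (see Remark 1). A state is *task-blind* if it is independent of the whole signal process. We write $\mathcal C:=L_0^2(\sigma(\theta))$ for the zero-mean, square-integrable functions of $\theta$.

**What must be shown.** The collapse theorem, stated formally as Theorem 1 in Appendix A, makes three claims:

- The perfectly predictable zero-mean features are exactly those in $\mathcal C$. Those orthogonal to $\mathcal C$ have predictability at most $\rho_1^2$.
- The optimal states are exactly the whitened families in $\mathcal C$, and all are task-blind.
- If $J_2(\mathbf\Phi)\ge K-\delta$, no linear probe of the signal scores above $\delta/(1-\rho_1^2)$.

## 3 CONDITIONING ON THE DISTRACTOR

### 3.1 Regrouping the Sources

The three observation channels are an awkward way to divide the randomness, because $o^P$ mixes a perfectly predictable part with an unpredictable one. We instead group the sources by how they connect past and future:

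$$X:=o^S_{\le0},\qquad X':=o^S_{>0},\qquad N:=(\epsilon_t,o_t^U)_{t\le0},\qquad N':=(\epsilon_t,o_t^U)_{t>0}.$$

The four objects $\theta$, $(X,X')$, $N$ and $N'$ are independent. Since $\theta_t=g^t(\theta)$ for every $t\in\mathbb Z$,

$$h\text{ is a function of }(\theta,X,N),\qquad\tau\text{ is a function of }(\theta,X',N'). \tag{2}$$

In the product of a past feature and a future feature, $N$ appears only in the first factor and $N'$ only in the second. Each can thus be averaged out of its own factor. For fixed $\theta$, what remains is a function of $X$ times a function of $X'$, which is exactly what $\rho_1$ controls (Lemma 1).

### 3.2 One Inequality

It follows that every zero-mean past feature satisfies

$$\underbrace{\|\phi\|^2-\big\|\mathbb E[\phi\mid\tau]\big\|^2}_{\text{variance unexplained by the future}}\;\ge\;(1-\rho_1^2)\underbrace{\big\|\phi-\mathbb E[\phi\mid\theta]\big\|^2}_{\text{variance unexplained by }\theta}. \tag{3}$$

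If $\phi$ is perfectly predictable, the left side vanishes and $\phi\in\mathcal C$. Since $\mathcal C$ is infinite-dimensional, both objectives reach their trivial upper bound $K$, so every coordinate of an optimal state must be perfectly predictable. Finally, summing equation 3 over coordinates bounds the variance that a nearly optimal state keeps outside $\mathcal C$. Only that part can correlate with the signal.

## 4 COMPARISON

### 4.1 Which Steps Disappear

Table 1: **Steps in the two proofs of the collapse theorem.**

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Split the features | Seven tensor-product sectors on each side | Subtract $\mathbb E[\phi\mid\theta]$ |
| Relate past to future | Block-diagonalize $T_0$ | Not needed |
| Bound predictability | Separate cases for each process and for interactions | One integral over $\theta$ |
| Identify the optimizers | Trace inequality and spectral subspaces | Equality in $J\le K$ |

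The shorter argument also covers two steps that the original leaves implicit. First, the original computes correlations on product features, and extending the bound to their closed span requires the norm bound for a tensor product of operators. Second, its treatment of the distractor sector addresses only functions of $\theta$. That sector also contains noise features, such as centered functions of $\epsilon_0=o_0^P-x(\theta)$, and these need a bound as well. Lemma 1 applies to arbitrary features, so neither step arises.

**Comparison with tensorization.** One could also assemble a proof from the Csáki–Fischer identity, which says that the maximal correlation of independent pairs is the largest of their individual maximal correlations. Applied directly to (E), it gives $\max(1,\rho_1,0)=1$ and reveals no gap, so one needs its conditional form (Yu, 2018, Theorem 7). This moves the work into the citation. Even the short proof of the unconditional identity by Chang & Chen (2024) splits a covariance in two, bounds each part, and recombines the bounds by the law of total variance. Here only one correlated pair remains after conditioning, so there is nothing to split or recombine.

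### 4.2 Discussion

The proof uses only equation 2, the independence of the sources, $\rho_1<1$, and the fact that $\theta$ is recoverable and non-atomic. Theorem 1 therefore holds for observations $o_t=F(\theta_t,o_t^S,\epsilon_t,o_t^U)$ with any measurable renderer $F$, and for finite past and future windows, provided $\theta$ remains recoverable from both. This allows an agent to occlude part of a textured background. The constant $1/(1-\rho_1^2)$ cannot be lowered in any instance of (E) with a non-constant signal (Remark 2).

**Limitations.** Like the original, our theorem concerns population objectives over all measurable features and assumes exact recoverability. It does not address finite networks or training dynamics. We also make no claim about the contingent self-prediction method that Anonymous (2026) proposes as a remedy.

## 5 RELATED WORK

**Collapse onto predictable features.** Sobal et al. (2022) exhibited a zero-loss solution that copies a static background, and Gulati & Nemenman (2026) study the same failure for contrastive objectives across noise timescales. Zhang et al. (2026) show that a background can satisfy a marginal constraint exactly, a statement close to Theorem 3. A recent preprint (arXiv:2612.26987) compares codes of equal law to obtain failure at every global optimum. The three theorems proved here are due to Anonymous (2026), which contains the only earlier proof of the collapse theorem that we know of. We keep that paper's last step, which passes from the variance outside $\mathcal C$ to the probe bound. We also use its observations that $\mathcal C$ is fixed by $T_0$ and that any target law can be reached through a uniform function of $\theta$.

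**Maximal correlation.** The quantity $\rho_1$ is the Hirschfeld–Gebelein–Rényi maximal correlation (Rényi, 1959). Its tensorization is due to Csáki & Fischer (1963) and Witsenhausen (1975). Proofs by conditioning were given by Kumar (see Etesami & Gohari, 2015) and by Chang & Chen (2024). Conditional maximal correlation is studied by Beigi & Gohari (2015) and Yu (2018). In that language, Lemma 1 says that the maximal correlation of $h$ and $\tau$ given $\theta$ is at most $\rho_1$, and equation 3 is the variance form of this bound. We do not claim the inequality as new. It follows from Yu's results, and our proof combines in one line the conditioning and data-processing arguments behind his Theorems 3 and 8. The nested-interval construction in Theorem 3 is that of Skorokhod (1956).

## 6 CONCLUSION

Predictable distractor collapse comes from one fact: given the distractor, the past and the future are no more correlated than the past and future of the signal. The spectral gap, the description of the optimizers and the sharp probe bound each follow from it in a few lines.

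## REPRODUCIBILITY STATEMENT

The setting is defined in §2 and §3.1. Appendix A contains complete proofs, none of which relies on a result from the references.

## A THEORETICAL RESULTS

### A.1 The collapse theorem

**Lemma 1: Given the distractor, only the signal correlates**

Let $\theta$, $(X,X')$, $N$, $N'$ be independent, and let $\rho_1$ be the maximal correlation of $X$ and $X'$. If $r=a(\theta,X,N)$ and $\psi=b(\theta,X',N')$ are square-integrable and $\mathbb E[r\mid\theta]=0$, then

$$\langle r,\psi\rangle\le\rho_1\|r\|\,\|\psi\|.$$

*Proof.* Average out the noise by setting $a_z(s):=\mathbb E[a(z,s,N)]$ and $b_z(s'):=\mathbb E[b(z,s',N')]$. For almost every $z$ under the law $\pi$ of $\theta$, both $a_z(X)$ and $b_z(X')$ are square-integrable, and $a_z(X)$ has mean zero. Hence

$$\langle r,\psi\rangle=\int\mathbb E\big[a_z(X)\,b_z(X')\big]\,\pi(dz)\;\le\;\rho_1\!\int\|a_z(X)\|\,\|b_z(X')\|\,\pi(dz)\;\le\;\rho_1\|r\|\,\|\psi\|.$$

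The equality is Fubini's theorem. The first inequality is the definition of $\rho_1$, since the integrand is a covariance. The second is Cauchy–Schwarz in $z$, together with the fact that averaging does not increase a second moment. □

**Theorem 1: Collapse onto the distractor** (Anonymous, 2026, Theorem 2)

The following hold in environment (E).

(i) A zero-mean past feature $\phi$ satisfies $T_0T_0^*\phi=\phi$ if and only if $\phi\in\mathcal C$. On the orthogonal complement of $\mathcal C$, the Rayleigh quotient of $T_0T_0^*$ is at most $\rho_1^2$.

(ii) For each $K$, both $J$ and $J_2$ attain their maximum, which equals $K$. For either objective, the maximizing states are precisely the whitened $K$-families in $\mathcal C$, and all of them are task-blind.

(iii) If $\mathbf\Phi$ is whitened and $J_2(\mathbf\Phi)\ge K-\delta$, then every zero-mean, unit-variance function $u$ of the signal process satisfies

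$$R^2_{\rm lin}(u\mid\mathbf\Phi)\le\frac{\delta}{1-\rho_1^2}.$$

*Proof.* For a zero-mean past feature $\phi$, let $r:=\phi-\mathbb E[\phi\mid\theta]$ be its component orthogonal to $\mathcal C$, and let $\psi:=\mathbb E[r\mid\tau]$. By equation 2, Lemma 1 applies and gives $\|\psi\|^2=\langle r,\psi\rangle\le\rho_1\|r\|\|\psi\|$. Thus $\|\psi\|\le\rho_1\|r\|$. Because $\theta$ is a function of $\tau$, we have $\phi-\mathbb E[\phi\mid\tau]=r-\psi$. Taking squared norms and using Pythagoras on each side,

$$\|\phi\|^2-\big\|\mathbb E[\phi\mid\tau]\big\|^2=\|r\|^2-\|\psi\|^2\ge(1-\rho_1^2)\|r\|^2. \tag{4}$$

**Claim (i).** An element of $\mathcal C$ is a function of $h$ and also of $\tau$, so $T_0T_0^*$ fixes it. Conversely, if $T_0T_0^*\phi=\phi$, the left side of equation 4 is zero, so $r=0$ and $\phi\in\mathcal C$. If $\phi\perp\mathcal C$, then $r=\phi$ and $\|\mathbb E[\phi\mid\tau]\|\le\rho_1\|\phi\|$.

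**Claim (ii).** We have $\langle\phi_k,\psi_k\rangle\le\|\mathbb E[\phi_k\mid\tau]\|\le1$, so $J\le K$ and $J_2\le K$. Equality in either forces $\|\mathbb E[\phi_k\mid\tau]\|=1$ for all $k$, and then $\phi_k\in\mathcal C$ by equation 4. Conversely, any whitened family in $\mathcal C$ gives $J=J_2=K$ with $\mathbf\Psi=\mathbf\Phi$. Such families exist: a non-atomic law has arbitrarily many disjoint sets of positive mass, so $\mathcal C$ is infinite-dimensional. They are task-blind because $\theta$ is independent of the signal.

**Claim (iii).** Let $r_k:=\phi_k-\mathbb E[\phi_k\mid\theta]$. By independence $u\perp\mathcal C$, so $\langle u,\phi_k\rangle=\langle u,r_k\rangle$. Cauchy–Schwarz and equation 4 give

$$R^2_{\rm lin}(u\mid\mathbf\Phi)=\sum_k\langle u,r_k\rangle^2\le\sum_k\|r_k\|^2\le\frac{K-J_2(\mathbf\Phi)}{1-\rho_1^2}\le\frac{\delta}{1-\rho_1^2}.\qquad\square$$

### A.2 Remarks and companion results

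**Remark 1: The independence assumption.** We took the sources of (E) to be independent, as the original proof does. It is equivalent to assume only that the observed processes $o^P,o^S,o^U$ are independent and that $(\epsilon_t)$ is independent of $\theta$.

To see this, let $v$ be a bounded function of $\theta$. Apply Lemma 1 with the whole process $o^P$ in place of $\theta$, with $N=o^U_{\le0}$ and $N'=o^U_{>0}$, and with $r=\psi=v-\mathbb E[v\mid o^P]$. Recoverability gives $r$ and $\psi$ the required form. Then $\|r\|^2\le\rho_1\|r\|^2$, so $r=0$. Hence $\theta$, and with it $(\epsilon_t)$, is measurable with respect to $o^P$ up to null sets, and the four sources are independent.

**Remark 2: The constant is optimal.** Suppose the signal is not constant. Let $u$ be a zero-mean, unit-variance function of $X$, and put $\lambda:=\|\mathbb E[u\mid\tau]\|^2=\|\mathbb E[u\mid X']\|^2$. By the definition of $\rho_1$, we can choose $u$ with $\lambda$ arbitrarily close to $\rho_1^2$. Take a whitened family $c_1,\dots,c_K$ in $\mathcal C$ and $\alpha\in(0,1]$, and set

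$$\mathbf\Phi:=\big(\sqrt{1-\alpha}\,c_1+\sqrt\alpha\,u,\;c_2,\dots,c_K\big).$$

This state is whitened, and the equality in equation 4 gives $\delta:=K-J_2(\mathbf\Phi)=\alpha(1-\lambda)$. Therefore $R^2_{\rm lin}(u\mid\mathbf\Phi)=\alpha=\delta/(1-\lambda)$.

**Theorem 2: A recoverable factor gives a flat spectrum** (Anonymous, 2026, Theorem 1)

Consider any process with a recoverable variable $\theta$ whose law is non-atomic. Let $P$ be the law of $(h,\tau)$, with marginals $\mu$ and $\nu$. Then:

(i) $\mathcal C$ is closed and infinite-dimensional, and $T_0$ is isometric on it.

(ii) Every canonical correlation $\sigma_k$ equals $1$, the operator $T_0$ is not compact, and $1$ lies in the essential spectrum of $T_0T_0^*$.

(iii) $\chi^2(P\,\|\,\mu\otimes\nu)=\infty$.

(iv) For each $K$, functions of $\theta$ attain the maxima of $J$ and $J_2$.

*Proof.* The space $\mathcal C$ is closed and, as above, infinite-dimensional. By recoverability, $T_0$ and $T_0^*$ fix each of its elements. This gives (i). It also shows that $T_0$ is not compact and that $1$ is an eigenvalue of $T_0T_0^*$ of infinite multiplicity. Given any $k-1$ past features, some unit vector of $\mathcal C$ is orthogonal to them, and it has correlation $1$ with itself viewed as a future feature. So $\sigma_k=1$, which completes (ii).

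Let $c_1,c_2,\dots$ be orthonormal in $\mathcal C$, and write $c_k=\phi_k(h)=\psi_k(\tau)$. The products $\phi_k\otimes\psi_k$ are orthonormal in $L^2(\mu\otimes\nu)$. If the divergence were finite, $P$ would have a density in this space. Its inner product with every $\phi_k\otimes\psi_k$ would be $\mathbb E[c_k^2]=1$, contradicting Bessel's inequality. This proves (iii). For (iv), the choice $\mathbf\Phi=\mathbf\Psi=(c_1,\dots,c_K)$ reaches the upper bound $K$. □

**Theorem 3: A collapsed state can have any law** (Anonymous, 2026, Theorem 3)

In environment (E), let $\theta$ take values in a standard Borel space, as in the original proof. For every $K$ and every Borel probability measure $Q$ on $\mathbb R^K$, there is a function $\mathbf\Phi^*$ of $\theta$ such that:

(i) $\mathbf\Phi^*$ has law $Q$.

(ii) $\mathbf\Phi^*$ is a function of $h$ and also of $\tau$, so the choice $\mathbf\Psi^*=\mathbf\Phi^*$ is perfectly aligned with it.

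(iii) $\mathbf\Phi^*$ is task-blind.

*Proof.* Every function of $\theta$ satisfies (ii) and (iii), so it suffices to construct one with law $Q$.

Choose Borel sets $B_1,B_2,\dots$ that separate points, and put $Y:=\sum_n3^{-n}\mathbf 1\{\theta\in B_n\}$. This is an injective function of $\theta$, so it has no point masses. Its distribution function $F_Y$ is then continuous, and $V:=F_Y(Y)$ is uniform on $[0,1)$.

Cut $[0,1)$ into half-open intervals, one of length $Q(D)$ for each half-open unit lattice cube $D\subset\mathbb R^K$. Recursively subdivide the interval of each cube according to the masses of its $2^K$ dyadic children. Let $Z_n$ be the lower corner of the cube of side $2^{-n}$ whose interval contains $V$. These cubes are nested, so $Z_n$ converges almost surely to a measurable function $\mathbf\Phi^*$ of $\theta$. By construction, $Z_n$ has the law of $2^{-n}\lfloor2^nZ\rfloor$ for $Z\sim Q$, and this converges to $Z$. Hence $\mathbf\Phi^*$ has law $Q$. □
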